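# Decision Trees versus Batch Interviews for Cold-Start Users with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can interview a new user with a fixed batch of items, or with a decision tree that picks each item in light of earlier ratings. In the matrix factorization model with a Gaussian prior, the two are equally accurate. We compare them for log-concave priors, with an arbitrary item catalog, Gaussian rating noise and squared profile error.

Let $d$ be the latent dimension and $b\ge C\log d$. We construct a centrally symmetric log-concave prior and a catalog on which a batch needs $\Omega(db)$ items to come within a factor two of a two-round interview with $b$ questions. This is tight: for every prior, a batch of $3db$ items, computable in polynomial time, is as good as any tree of depth $b$. When $d$ is unrestricted, the batch length required for log-concave priors is, in the worst case, between $2^{\Omega(b)}$ and $2^{O(b\log b)}$.

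In error, however, a tree can gain only a polynomial factor. For every log-concave prior, some batch of $b$ items with the ridge estimator is within a factor $350(b+1)^2$ of the best tree, and a factor $\Omega(b/\log b)$ can occur. Our hard instances use anisotropic priors and unequal noise levels.

## 1 Introduction

Model-based collaborative filtering describes each user by a latent profile. A new user has no ratings from which to infer a profile, so the system asks her to rate a few items. Biswas, Lakshmanan and Basu Ray [5] formulate the choice of these items as *optimal interview design* (OID): select $b$ items in one shot so as to minimize the expected squared error of the learned profile. Another line of work prepares the interview as a decision tree [13, 27].

How much is lost by selecting the items in one shot? Under the Gaussian prior of [5], nothing is lost, because the posterior covariance does not depend on the answers. Under an arbitrary prior, the loss is unbounded, since one answer can name the only informative item in a huge catalog.

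Log-concave priors are the natural class between these extremes. They include Laplace, exponential and truncated Gaussian priors, and uniform distributions on convex bodies. They exclude separated clusters of users, and they resemble Gaussians in strong dimension-free senses [6]. One might therefore expect batches to be nearly optimal for them. We show that this is false, and we bound how false it can be.

**Contributions.** Our first result is a separation (Section 5.1). We construct a centrally symmetric log-concave prior on $\mathbb R^d$ for which $O(\log d)$ ratings tell the interviewer which of $\Omega(d)$ item types is worth asking about. A batch has to cover a constant fraction of the types. Taking $d$ exponential in $b$, a two-round interview beats every batch of size $2^{cb}$.

Our second result limits the advantage in error (Section 5.2). For every log-concave prior and every catalog, the optimal OID batch with the ridge estimator is within a factor $O(b^2)$ of every decision tree with every estimator. The factor depends on neither the dimension nor the catalog.

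Our third result limits the advantage in length. For log-concave priors, $2^{O(b\log b)}$ items suffice to come within a factor two (Section 5.3). For all priors, $3db$ items suffice with no loss (Section 6).

Together these give the following worst-case bounds over log-concave priors and catalogs.

| Quantity, against the best tree of depth $b$ | Lower bound | Upper bound |
|---|---|---|
| Batch length for factor 2, when $b\ge C\log d$ | $\Omega(db)$ | $3db$ |
| Batch length for factor 2, with $d$ unrestricted | $2^{\Omega(b)}$ | $2^{O(b\log b)}$ |
| Error ratio at equal length, with $d$ unrestricted | $\Omega(b/\log b)$ | $350(b+1)^2$ |

The first row is tight up to a constant. The other two leave gaps that we do not close.

Section 2 reviews earlier work, Sections 3 and 4 set up the problem and the tools, and Section 7 lists open questions.

## 2 Related Work

**Cold Start Problem in CF.** Anava et al. [1] apply optimal design to cold-start items, and Biswas et al. [5] to cold-start users. The resulting problem is A-optimal design, for which approximation algorithms are known [21]. Those guarantees compare a batch with the best batch. Tree-based interviews [13, 27] have been evaluated mainly by experiment.

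**Interactive Measurement.** Two classical theorems say that adaptivity is of little use for linear problems [22, 26]. On average over a Gaussian measure, it does not help when the number of measurements is fixed. In the worst case over a convex, centrally symmetric set, it improves the error of deterministic methods by at most a factor two, whichever linear measurements are permitted. Theorem 1 shows that the second theorem has no average-case counterpart for symmetric log-concave measures and noisy measurements.

For randomized methods under worst-case inputs, Heinrich [15] proved polynomial gaps, and Krieg, Novak and Ullrich [19] proved polynomial upper bounds when all linear functionals may be queried. Adaptivity has also been studied for sparse signals [3, 17], including with a restricted set of measurements [9]. The hard distributions in these works are not required to be log-concave.

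**Estimation with Log-Concave Priors.** Aras et al. [2] prove Bayesian Cramér–Rao bounds that avoid the Fisher information of the prior. Their bounds involve the dimension and the total Fisher information of the data. Our error bound compares a tree directly with the batches formed by its own paths.

To our knowledge, earlier published work gives neither a superpolynomial separation for log-concave priors nor a dimension-free bound on the error ratio for arbitrary catalogs.

## 3 Preliminaries & Problem Statement

Throughout, $c,C,c_1,\dots$ denote positive absolute constants.

### 3.1 Matrix Factorization

An *instance* consists of a prior for the profile $U\in\mathbb R^d$, with covariance $\Sigma\succ0$, and a catalog of $n$ items. Item $j$ has a known vector $v_j$ and a noise level $\sigma_j>0$. Its rating is
$$R_j=v_j^TU+\sigma_jg_j,$$
where the $g_j$ are independent standard Gaussians, independent of $U$. Each item can be rated once. Distinct items may have the same vector.

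For a set $B$ of items, the best affine estimator of $U$ from $R_B$ is the ridge estimator. For any prior, its error covariance is
$$\Gamma_B=\Big(\Sigma^{-1}+\sum_{j\in B}\sigma_j^{-2}v_jv_j^T\Big)^{-1}.$$
The trace of $\Gamma_B$ is the objective of [5] with the prior term retained.

### 3.2 Log-Concave Priors

An instance is *log-concave* if $U$ has a density whose logarithm is concave. Then $(U,R)$ has a log-concave density as well. We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [23].
- **(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [20].
- **(F3)** Every log-concave vector $Y$ satisfies $(E\|Y\|^4)^{1/2}\le C_0E\|Y\|^2$ [8].
- **(F4)** (van Trees [12].) Let $\theta$ have a smooth density on $[-1,1]$ that vanishes at both ends and has Fisher information $J_0$. Suppose the data have a likelihood that is smooth in $\theta$, with mean-zero score and Fisher information at most $J_1$. Then every estimator of $\theta$ has mean squared error at least $1/(J_0+J_1)$.

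### 3.3 Problem Statement

A *tree* $T$ of depth $b\le n$ asks $b$ items, each chosen as a measurable function of the earlier answers. It then outputs an estimate $\hat U$, and its error is $\mathrm{err}(T)=E\|U-\hat U\|^2$. Randomization does not lower the optimal error, so we take trees to be deterministic.

**Table 1: Notation**

| Notation | Interpretation |
|---|---|
| $\mathrm{TREE}(b)$ | Infimum of $\mathrm{err}(T)$ over trees of depth $b$ |
| $\mathrm{BATCH}(b)$ | Least error of a fixed set of at most $b$ items, with any estimator |
| $\mathrm{LIN}(b)$ | Least value of $\operatorname{tr}\Gamma_B$ over sets of at most $b$ items |

Clearly $\mathrm{TREE}(b)\le\mathrm{BATCH}(b)\le\mathrm{LIN}(b)$, with equality for Gaussian priors.

**Problem 1 (Value of Interaction).** Over log-concave instances, how large can $\mathrm{BATCH}(b)/\mathrm{TREE}(b)$ be? Given $\rho\ge1$, how large must $b'$ be to guarantee $\mathrm{BATCH}(b')\le\rho\,\mathrm{TREE}(b)$?

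## 4 Solution Framework

A tree may involve any number of items and may branch discontinuously. Each of its paths, however, involves only $b$ ratings. For a sequence $P$ of $b$ distinct items, let $D_P\subseteq\mathbb R^b$ be the set of answers that lead the tree along $P$. Let $\hat U_P$ be its estimate on that path. Then
$$\sum_P\mathbf 1\{r_P\in D_P\}=1\qquad\text{for every }r\in\mathbb R^n.\tag{1}$$

Identity (1) also holds for *virtual users*, whose ratings are shrunk, stretched, or mixed with those of another user. Our upper bounds compare real and virtual users inside the low-dimensional marginal of one path, and then sum over paths by (1).

The next lemma supplies the comparisons. Its ingredients are standard; for part (b), see [7, 11].

**Lemma 1.** *Let $X$ have a log-concave density $f$ on $\mathbb R^q$, and put $W=\log(\sup f/f)$. Let $0<\varepsilon<1$ and $\lambda=1-\varepsilon$.*

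*(a) $f(\lambda x+\varepsilon x')$ is at least $f(x)e^{-\varepsilon W(x')}$ and at least $f(x')e^{-W(x)}$.*

*(b) $Ee^{\varepsilon W(X)}\le\lambda^{-q}$ and $W(EX)\le EW(X)\le q$.*

*(c) If $X'$ is an independent copy of $X$, then the density of $\lambda X+\varepsilon X'$ is at most $\lambda^{-2q}f$.*

*(d) If $X$ has mean zero and covariance $K$, then $W(x)\le2q$ whenever $x^TK^{-1}x\le1/16$.*

*Proof.* Part (a) holds because $W$ is convex and nonnegative.

For (b), integrate $f(\lambda x+\varepsilon x')\ge f(x)^\lambda f(x')^\varepsilon$ over $x$ and take the supremum over $x'$. This gives the first inequality. Jensen's inequality and $\varepsilon\to0$ give the rest.

For (c), the density at $z$ is $\lambda^{-q}Ef((z-\varepsilon X')/\lambda)$. By (a), this is at most $\lambda^{-q}f(z)Ee^{\varepsilon W(X')}$. Now apply (b).

For (d), consider the compact convex set
$$\mathcal Z=\{E[\omega(X)X]:\ 0\le\omega\le2,\ E\omega(X)=1\}.$$
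Fix $u\neq0$, and let $\omega$ equal $2$ where $Y=u^TX$ exceeds its median $\nu$ and $0$ elsewhere. Then $E[\omega Y]=E|Y-\nu|$. A variable with density at most $M$ has $E|Y-\nu|\ge1/(4M)$, so (F2) gives $E[\omega Y]\ge\sqrt{u^TKu}/4$.

Hence $\mathcal Z$ contains the stated ellipsoid. For $x=E[\omega X]$, Jensen's inequality gives $W(x)\le E[\omega W(X)]\le2q$. ∎

## 5 Technical Results

### 5.1 Separation

**Theorem 1.** *There are absolute constants $c,C$ such that the following holds. For every $\rho\ge1$, $d\ge C\rho$ and $b\ge C\rho\log d$, there is an instance with a centrally symmetric log-concave prior on $\mathbb R^d$ for which*
$$\mathrm{BATCH}(b')>\rho\,\mathrm{TREE}(b)\qquad\text{for all }b'\le c\,db/\rho^3.$$
*The tree needs only two rounds of questions.*

The instance is a log-concave version of the address function from query complexity. It has a short address vector $y$ and many latent factors $z_j$. Each $z_j$ is tied to $y$ by a slab constraint, which matters only when $y$ is unusually large in a direction $u_j$.

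The main difficulty is that the constraints also change the distribution of $y$. We must show that, under the changed distribution, some constraint is often active although any given one rarely is.

Set $\alpha=1/16$.

**Claim 1.** *For every sufficiently large $N=2^\ell$ there are unit vectors $u_1,\dots,u_N$ spanning $\mathbb R^k$, with $10\ell\le k\le\min(C\ell,N)$, such that:*

- *each $u_j$ has first coordinate $\alpha$;*
- *$|u_i^Tu_j|\le1/128$ for $i\ne j$;*
- *a group of orthogonal maps permutes the $u_j$ transitively.*

*Proof.* We use a random linear code. Sample $k-1$ distinct nonzero vectors $h_i\in\mathbb F_2^\ell$. For $j\in\mathbb F_2^\ell$, put
$$u_j=\Big(\alpha,\ \sqrt{\tfrac{1-\alpha^2}{k-1}}\,\big((-1)^{h_i\cdot j}\big)_i\Big).$$
For $j\ne0$, the mean of $(-1)^{h\cdot j}$ over nonzero $h$ is $-1/(N-1)$. Take $k$ to be a large constant times $\ell$. By Hoeffding's inequality for sampling without replacement [16] and a union bound, some sample has all $N-1$ of these sample means in $[-1/256,1/256]$. As $\alpha^2=1/256$, the inner products are as required.

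Distinct characters are linearly independent, so the $u_j$ span $\mathbb R^k$. Coordinate sign changes realize all the maps $u_j\mapsto u_{j+j'}$. ∎

**Construction of a block.** Let $F(x)=1/(1+e^{-x})$. Then $F'=F(1-F)$ is even and log-concave, and
$$F(x)-F(x')=F(x)(1-F(x'))(1-e^{x'-x}).\tag{2}$$
A *block* is a vector $(y,z)\in\mathbb R^k\times\mathbb R^N$ with density proportional to
$$\prod_{j=1}^NF'(z_j)\,\mathbf 1\{|z_j-t_j|\le k\},\qquad t_j=u_j^Ty.$$
This density is even and log-concave. Given $y$, the $z_j$ are independent logistic variables truncated to $[t_j-k,t_j+k]$.

Since $F(t+k)-F(t-k)=\sinh k/(\cosh k+\cosh t)$, the density of $y$ is proportional to $e^{-\Psi(y)}$, where
$$\Psi(y)=\sum_j\psi(t_j),\qquad\psi(t)=\log(\cosh k+\cosh t).$$
It is smooth, and it decays exponentially because the $u_j$ span $\mathbb R^k$.

Define the *activity* $a(t)=\cosh t/(\cosh k+\cosh t)$, and let $S=\sum_ja(t_j)$. Direct calculation gives
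$$\psi''+\psi'^2=a,\qquad\psi'=a\tanh t,\qquad a'=(1-a)\psi',\tag{3}$$
$$\tfrac12F(|t|-k)\le a(t)\le2F(|t|-k).\tag{4}$$

The next claim says that a constant share of the activity falls on a single unpredictable index. The integration by parts in its proof is modelled on overlap identities for spin glasses [25].

**Claim 2.** *We have $ES\le4$, $Ea(t_j)\le4/N$ for each $j$, and $E\max_ja(t_j)\ge c_1$.*

*Proof.* Let $Q=y^T\nabla\Psi=\sum_jt_j\psi'(t_j)$. We use the identity $E[G^T\nabla\Psi]=E\operatorname{div}G$ for three vector fields $G$.

The fields $G=y$ and $G=Sy$ give
$$EQ=k,\qquad E[SQ]=kES+E\sum_jt_ja'(t_j)\le k(ES+1),\tag{5}$$
where the inequality uses $ta'(t)\le t\psi'(t)$.

*Upper bounds on $S$.* Indices with $|t_j|\le k/2$ contribute at most $2Ne^{-k/2}\le1$ to $S$. Every other index has $t_j\psi'(t_j)\ge(k/3)a(t_j)$. Thus $S\le1+3Q/k$, and (5) yields
$$ES\le4,\qquad ES^2\le ES+3(ES+1)\le19.$$
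By transitivity, $Ea(t_j)=ES/N\le4/N$.

*Lower bound on $S$.* By (F1), the density of $t_j$ is $e^{-\psi(t)}$ times an even log-concave function of $t$. That function is nonincreasing in $|t|$. So for $x\ge0$,
$$\Pr[|t_j|>k+x]\le\frac{\int_{k+x}^\infty e^{-\psi}}{\int_0^ke^{-\psi}}\le\frac{2e^{-k-x}}{k/(2\cosh k)}\le e^{-x}.$$
Since $|\psi'|\le a\le1$, it follows that
$$k=EQ\le2kES+\sum_jE\big[|t_j|\mathbf 1\{|t_j|>2k\}\big]\le2kES+N(2k+1)e^{-k}.$$
The last term is at most $k/3$, so $ES\ge1/3$.

*Concentration on one index.* The field $G=\nabla\Psi$ and (3) give
$$E\Big\|\sum_j\psi'(t_j)u_j\Big\|^2=E\sum_j\psi''(t_j)=ES-E\sum_j\psi'(t_j)^2.$$
By Claim 1, the left side is at most $E\sum_j\psi'(t_j)^2+ES^2/128$. Therefore
$$2E\sum_ja(t_j)^2\ge\frac13-\frac{19}{128}>\frac16.$$
Write $a_*=\max_ja(t_j)\le1$. Since $\sum_ja(t_j)^2\le a_*S$, the Cauchy–Schwarz inequality gives $1/144\le Ea_*^2\cdot ES^2\le19Ea_*$. ∎

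An interviewer who knows the address can therefore find a nearly tight constraint.

**Claim 3.** *Let $J$ be the index that minimizes $t_j$, and let $\xi=t_J+k-z_J\ge0$. Then $\Pr[\xi\le x]\le2x$ for all $x\ge0$, and $\Pr[\xi\le x]\ge c_2x$ for $0\le x\le2$.*

*Proof.* Condition on $y$ and write $t=t_J$. By (2), the density of $z_J$ on $[t-k,t+k]$ is
$$\frac{F(z)(1-F(z))}{F(t+k)(1-F(t-k))(1-e^{-2k})}\le2.$$
This proves the upper bound. For $x\le2$, (2) also gives
$$\Pr[\xi\le x\mid y]\ge\frac{F(t+k)-F(t+k-x)}{F(t+k)}\ge F(-t-k)(1-e^{-x}).$$

Now $F(-t_J-k)=\max_jF(-t_j-k)$. Since $y$ is symmetric, this has the same law as $\max_jF(t_j-k)$. By (4), the sum of the two maxima is at least $a_*/2$. Hence $EF(-t_J-k)\ge c_1/4$. ∎

In contrast, a factor $z_j$ with low activity barely responds to the address. Define $Z(t,\tau)$ by
$$F(Z(t,\tau))=(1-\tau)F(t-k)+\tau F(t+k).$$
We may write $z_j=Z(t_j,\tau_j)$, where the $\tau_j$ are uniform on $[0,1]$ and independent of each other and of $y$.

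**Claim 4.** $\int_0^1(\partial_tZ(t,\tau))^2\,d\tau\le32\,a(t)$.

*Proof.* Put $p=F(t-k)$ and $p'=F(-t-k)$. Then $F(Z)\ge\tau(1-p')$ and $1-F(Z)\ge(1-\tau)(1-p)$. So
$$0\le\partial_tZ=\frac{(1-\tau)p(1-p)+\tau p'(1-p')}{F(Z)(1-F(Z))}\le\frac p{F(Z)}+\frac{p'}{1-F(Z)}.$$
Both fractions on the right are at most $1$, which settles the case $a(t)\ge1/4$.

Otherwise, (4) gives $p,p'\le2a\le1/2$. The two fractions are then at most $\min(1,4a/\tau)$ and $\min(1,4a/(1-\tau))$. The square of each integrates to at most $8a$. ∎

**Construction of the instance.** Fix positive integers $m$ and $s$. Let $\theta$ have density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This density is even and log-concave, with Fisher information $\pi^2$. Take $m$ blocks $(y^l,z^l)$, independent of each other and of $\theta$, and set
$$U=(\theta,\ \eta y^1,\eta z^1,\ \dots,\ \eta y^m,\eta z^m)$$
for a small $\eta>0$. For each block $l$, the catalog contains:

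- $k$ *address items*, whose noiseless ratings are the coordinates of $\hat y^l=y^l+\theta e_1$, with a small noise level $\sigma_0>0$;
- for each $j\le N$, $s$ *probe items* with noiseless rating $z^l_j$ and noise variance $s/m^2$.

All of these noiseless ratings are linear in $U$.

**Claim 5.** *If $\eta$ and $\sigma_0$ are small enough, a two-round tree with $m(k+s)$ questions has error at most $C_1/m^2$.*

*Proof.* Suppose first that $\sigma_0=0$. Round one asks all address items. Since $u_j^T\hat y^l=t^l_j+\alpha\theta$, this reveals the minimizing index $J_l$ of each block.

Round two asks the $s$ probes of type $J_l$ in each block. Let $\bar z_l$ be their average rating. The interviewer computes
$$u_{J_l}^T\hat y^l+k-\bar z_l=\alpha\theta+\xi_l+\zeta_l.$$
Here the $\xi_l$ are independent copies of $\xi$, and the $\zeta_l$ are independent $N(0,m^{-2})$ variables, independent of the $\xi_l$.

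Let $\hat\theta$ be the least of these $m$ numbers, divided by $\alpha$ and clipped to $[-1,1]$. With $H=\min_l(\xi_l+\zeta_l)$, we have $|\hat\theta-\theta|\le\min(|H|,2)/\alpha$.

For the positive part of $H$, let $l_*$ minimize $\xi_l$. Then $H\le\xi_{l_*}+\zeta_{l_*}$ and $E\zeta_{l_*}^2=m^{-2}$. By Claim 3,
$$E\min(\xi_{l_*},2)^2\le\int_0^22xe^{-c_2mx}\,dx=O(m^{-2}).$$
For the negative part, Claim 3 gives $E(h-\xi)_+^2\le2h^3/3$ for $h\ge0$. Therefore
$$EH_-^2\le m\,E(\xi_1+\zeta_1)_-^2\le m\,E|\zeta_1|^3=O(m^{-2}).$$
Thus $E(\hat\theta-\theta)^2=O(m^{-2})$.

The minimizing indices are almost surely unique and $\hat\theta$ is bounded. By dominated convergence, the same rule achieves $O(m^{-2})$ for small $\sigma_0>0$. We estimate the other coordinates of $U$ by zero, at a cost that vanishes as $\eta\to0$. ∎

**Claim 6.** *Every batch $B$ with $|B|\le Ns/m$ has error at least $1/(142m)$, whatever estimator is used.*

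*Proof.* Give the estimator all the $\hat y^l$ without noise, and all the $\tau^l_j$. This can only help it. We bound the Fisher information of the resulting data about $\theta$.

The $\tau^l_j$ carry none. Each $\hat y^l$ is a shift of $y^l$. By (3) and Claim 2, it carries
$$E(\partial_1\Psi)^2=E\,\partial_1^2\Psi=\alpha^2E\sum_j\psi''(t_j)\le ES\le4.$$

Given these variables and $\theta$, the probe ratings are independent Gaussians with variance $s/m^2$ and means $Z(u_j^T\hat y^l-\alpha\theta,\tau^l_j)$. By Claims 4 and 2, each probe in $B$ adds at most
$$\frac{m^2}s\cdot32\,Ea(t_j)\le\frac{128m^2}{Ns}.$$
This step uses that $j$ is fixed in advance.

The total information is at most $4m+128m$. By (F4), the error in $\theta$ alone is at least $1/(\pi^2+132m)\ge1/(142m)$. ∎

**Proof of Theorem 1.** Take $m=\lfloor142C_1\rho\rfloor+1$ and $s=\lfloor b/(2m)\rfloor$. Let $N$ be the largest power of two not exceeding $d/(3m)$. For a large enough $C$, the hypotheses ensure that Claim 1 applies and that $mk\le b/2$. So the tree of Claim 5 asks at most $b$ questions.

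The profile has dimension $1+m(k+N)\le d$. Pad it to dimension $d$ with independent Gaussian coordinates of negligible variance.

By Claims 5 and 6, every batch of at most $Ns/m=\Omega(db/\rho^3)$ items has error at least $m/(142C_1)>\rho$ times that of the tree. ∎

Two choices of parameters give the remaining lower bounds of the introduction. Fixing $\rho$ and taking $d=\lfloor e^{b/(C\rho)}\rfloor$ shows that $2^{\Omega(b)}$ items can be needed for any fixed error ratio. Taking $d=b^{A+3}$ and $\rho=b/(C\log d)$ shows that the ratio can be $\Omega(b/\log b)$, even against batches of size $b^A$ for any fixed integer $A\ge1$.

### 5.2 The Advantage in Error

We now show that no log-concave prior gives a tree more than a quadratic advantage in error. In this subsection and the next, we center $U$ and $R$ to have mean zero.

**Theorem 2.** *Every log-concave instance satisfies*
$$\mathrm{LIN}(b)\le350(b+1)^2\,\mathrm{TREE}(b).$$
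*More precisely, fix a tree of depth $b$ with estimate $\hat U$. Let $P'$ be the path it follows on the shrunken ratings $\lambda R$, where $\lambda=1-\frac1{2(b+1)}$. Then*
$$E\,\Gamma_{P'}\preceq350(b+1)^2\,E\big[(U-\hat U)(U-\hat U)^T\big].$$

*Proof.* Fix $w\neq0$. Put $\theta=w^TU$, $\hat\theta_P=w^T\hat U_P$, $q=b+1$ and $\varepsilon=1/(2q)$.

Let $f_P$ be the density of $(R_P,\theta)$ on $\mathbb R^q$. It is log-concave by (F1). If $K_P$ is its covariance, the residual variance in the linear regression of $\theta$ on $R_P$ is
$$1/(K_P^{-1})_{qq}=w^T\Gamma_Pw.$$
Set $h_P=\frac14\sqrt{w^T\Gamma_Pw}$. Lemma 1(d) applies to the two points $(0,\pm h_P)$. Lemma 1(a) then gives
$$f_P(\lambda x,\ \lambda\phi\pm\varepsilon h_P)\ge e^{-2q\varepsilon}f_P(x,\phi)=e^{-1}f_P(x,\phi).\tag{6}$$

The contribution of path $P$ to the tree's squared error in $\theta$ is
$$I_P=\iint\mathbf 1_{D_P}(r)\,(\vartheta-\hat\theta_P(r))^2f_P(r,\vartheta)\,dr\,d\vartheta.$$
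Substitute $(r,\vartheta)=(\lambda x,\lambda\phi\pm\varepsilon h_P)$, which has Jacobian $\lambda^q\ge1/2$. By (6), for either sign,
$$I_P\ge\frac1{2e}\,E\Big[\mathbf 1_{D_P}(\lambda R_P)\big(\lambda\theta-\hat\theta_P(\lambda R_P)\pm\varepsilon h_P\big)^2\Big].$$
Averaged over the two signs, the square is at least $\varepsilon^2h_P^2$. Hence
$$I_P\ge\frac{w^T\Gamma_Pw}{128e\,q^2}\,\Pr[P'=P].$$

Summing over $P$ and using $128e<350$ proves the matrix inequality. By (1), the probabilities $\Pr[P'=P]$ sum to one. Taking traces therefore shows that some path $P$ has $\operatorname{tr}\Gamma_P\le350q^2\,\mathrm{err}(T)$. ∎

### 5.3 The Advantage in Length

Ratings are real numbers, so a tree of depth $b$ can have arbitrarily many paths. For log-concave priors, the batch length needed to match it is nevertheless bounded independently of $n$ and $d$.

**Theorem 3.** *For every log-concave instance and every $0<\gamma\le1$,*
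$$\mathrm{BATCH}\big((Cb/\gamma)^{b+21}\big)\le(1+\gamma)\,\mathrm{TREE}(b).$$

The batch will consist mainly of the questions that the tree puts to a sample of other users.

Fix a tree $T$. Let $\varepsilon=\gamma/(4(2b+5))$ and $\lambda=1-\varepsilon$. Let $(U',R')$ be an independent copy of $(U,R)$, and define
$$\varphi_P(x)=\Pr[\lambda x+\varepsilon R'_P\in D_P],\qquad\beta_P=\Pr[R_P\in D_P],\qquad e_P=\|U-E[U\mid R_P]\|^2.$$
By (1), $\sum_P\varphi_P(r_P)=1$ for every $r$. So $\varphi$ is a smoothed version of the tree's choice of path. We first show that smoothing costs little.

**Claim 7.** $E\sum_P\varphi_P(R_P)\,e_P\le\lambda^{-2b-4}\,\mathrm{err}(T)$.

*Proof.* Write $(\tilde U,\tilde R)=\lambda(U,R)+\varepsilon(U',R')$. For fixed $(U',R')$, both the event $\{\tilde R_P\in D_P\}$ and the estimate $(\hat U_P(\tilde R_P)-\varepsilon U')/\lambda$ are functions of $R_P$. On that event, $E[U\mid R_P]$ has no larger expected squared error than this estimate. So the left side of the claim is at most
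$$\lambda^{-2}\sum_PE\big[\mathbf 1_{D_P}(\tilde R_P)\,\|\tilde U-\hat U_P(\tilde R_P)\|^2\big].$$
Expand the squared norm into coordinates. Each term is a nonnegative function of a $(b+1)$-dimensional marginal. By Lemma 1(c), replacing $(\tilde U,\tilde R)$ by $(U,R)$ costs a factor of at most $\lambda^{-2(b+1)}$. ∎

Let $p_P$ be the density of $R_P$, and let $W_P=\log(\sup p_P/p_P)$.

**Claim 8.** *We have $\varphi_P(x)\le\varepsilon^{-b}e^{W_P(x)}\beta_P$ whenever $p_P(x)>0$. Moreover,*
$$E\sum_P\varphi_P(R_P)\,e^{W_P(R_P)/2}\le4^b.$$

*Proof.* Write $\varphi_P(x)=\varepsilon^{-b}\int_{D_P}p_P((r-\lambda x)/\varepsilon)\,dr$. By Lemma 1(a), the integrand is at most $e^{W_P(x)}p_P(r)$. This proves the first bound.

For the second, Lemma 1(b) gives $W_P(0)\le b$. By convexity,
$$p_P(x/2)\ge e^{-b/2}e^{W_P(x)/2}p_P(x)$$
wherever $p_P(x)>0$. Apply the identity $\sum_P\varphi_P(r_P)=1$ to the stretched ratings $2R$:
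$$1=\sum_P\int\varphi_P(x)\,2^{-b}p_P(x/2)\,dx\ge(2\sqrt e)^{-b}\,E\sum_P\varphi_P(R_P)e^{W_P(R_P)/2}.$$
Since $2\sqrt e<4$, the claim follows. ∎

**Proof of Theorem 3.** We use importance sampling, in the manner of the likelihood encoder [24]. Let $\delta\in(0,1)$ be chosen below. Define $t$ by $4^be^{-t/2}=\delta$, and put $L=\varepsilon^{-b}e^t$. Set
$$\omega_P=\varphi_P(R_P)\,\mathbf 1\{W_P(R_P)\le t\}/\beta_P,$$
with $0/0=0$. The weight $\omega_P$ depends only on $R_P$. By Claim 8, $\omega_P\le L$, and the quantity $M=\sum_P\beta_P\omega_P\le1$ satisfies $E(1-M)\le\delta$.

Draw $K=\lceil L/\delta^2\rceil$ paths $P_1,\dots,P_K$ from the distribution $\beta$, independently of each other and of the user. Let $\bar\omega=K^{-1}\sum_i\omega_{P_i}$. Given $R$, this average has mean $M$ and variance at most $L/K\le\delta^2$. Hence $E|1-\bar\omega|\le2\delta$, and
$$\Pr[\bar\omega<\lambda]\le2\delta/\varepsilon.$$

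Let $B_0$ be a batch attaining $\mathrm{LIN}(b)$, and ask the items in $B_0\cup P_1\cup\dots\cup P_K$. If $\bar\omega\ge\lambda$, output the average of the estimates $E[U\mid R_{P_i}]$ with weights proportional to $\omega_{P_i}$. Otherwise, output the ridge estimate from $B_0$.

By convexity and Claim 7, the first case contributes at most
$$\lambda^{-1}E\sum_P\beta_P\omega_Pe_P\le\lambda^{-2b-5}\,\mathrm{err}(T)\le(1+\gamma/2)\,\mathrm{err}(T)$$
to the expected error.

The ridge error vector is a linear image of $(U,R)$, so it is log-concave. By Cauchy–Schwarz, (F3) and Theorem 2, the second case contributes at most
$$C_0\sqrt{2\delta/\varepsilon}\cdot350(b+1)^2\,\mathrm{err}(T).$$
This is at most $(\gamma/2)\,\mathrm{err}(T)$ for $\delta=c(\gamma/b)^5$ with $c$ small enough.

Some choice of the paths therefore achieves error at most $(1+\gamma)\,\mathrm{err}(T)$. The batch has at most $(K+1)b$ items, where $K=\lceil(16/\varepsilon)^b\delta^{-4}\rceil$. This is at most $(Cb/\gamma)^{b+21}$. Taking the infimum over $T$ completes the proof. ∎

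## 6 Algorithms

### 6.1 Layered Selection

We now match the length bound of Theorem 1 with an algorithm that needs neither the prior nor the tree.

**Theorem 4.** *From a catalog with rational entries and a budget $b$, one can compute in polynomial time a batch of at most $3db$ items whose ratings suffice to simulate any tree of depth $b$. Such a batch exists for every catalog. In particular, $\mathrm{BATCH}(3db)\le\mathrm{TREE}(b)$ for every prior.*

**Overview.** Rescale the items so that all $\sigma_j=1$. A *spanner* of an item set $A$ is a subset $A'$ such that each $j\in A\setminus A'$ satisfies $v_j=\sum_{i\in A'}x_iv_i$ for some $x$ with $\|x\|_2\le1$. The algorithm finds a spanner of size $3d$, removes it, and repeats $b$ times.

These are the volumetric spanners of [14], and the local search below follows [4]. A closely related criterion is used for rating elicitation in [10]. Removing spanners in layers is a device from graph sparsification [18].

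**Proof of Theorem 4.** If $n\le3db$, ask every item. Otherwise, find each spanner as follows, working in the span of the remaining vectors.

Start with any $3d$ items that span this space, and let $M=\sum_iv_iv_i^T$ over them. Suppose some other remaining item has $v_j^TM^{-1}v_j>1$. Adding it more than doubles $\det M$. The leverage scores of the resulting $3d+1$ items sum to at most $d$, so deleting the item with the smallest score retains at least $2/3$ of the determinant.

Each exchange thus multiplies the determinant by more than $4/3$. The search terminates, and for rational input it takes polynomially many steps. At termination, the coefficients $x_i=v_i^TM^{-1}v_j$ satisfy $\|x\|^2=v_j^TM^{-1}v_j\le1$, so we have a spanner.

Let $A_1,\dots,A_b$ be the successive layers, and ask their union. For any item $j$ outside $A_1\cup\dots\cup A_l$, layer $l$ can *synthesize* a rating
$$\sum_{i\in A_l}x_iR_i+N(0,1-\|x\|^2).$$
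Given $U$, this has the law of $R_j$.

Call a layer *untouched* if the simulation has read none of its ratings, and *spent* if it has been used for synthesis. When the tree asks item $j$, answer as follows.

- If $j$ lies in a layer that is not spent, return $R_j$.
- Otherwise, synthesize a rating from the untouched layer of largest index.

Each question touches at most one new layer, so an untouched layer is always available. If $j$ lies in a spent layer, then all untouched layers have smaller index, so synthesis is possible. If $j$ lies in no layer, any layer will do.

Every answer uses only noise variables that have not been read before. Given $U$, the simulated interview therefore has the same law as the real one. ∎

### 6.2 Extracting a Batch from a Tree

Given a tree and samples from a log-concave instance, Theorem 2 yields a simple procedure. Draw a user, shrink her ratings toward the item means by the factor $1-\frac1{2(b+1)}$, and record the $b$ items that the tree asks. By Markov's inequality, with probability at least $1/2$ this batch has ridge error at most $700(b+1)^2$ times the error of the tree. Since $\operatorname{tr}\Gamma_B$ is easy to evaluate, one can repeat and keep the best batch.

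## 7 Conclusion

The equivalence of batch and interactive interviews under a Gaussian prior does not extend to symmetric log-concave priors. In the worst case, two rounds save a factor $\Theta(d)$ in length once $b\ge C\log d$, which is as much as any prior allows. Log-concavity still limits what a tree can gain: the OID objective is within $O(b^2)$ of the best tree, and the batch length needed to approach that tree is bounded independently of the dimension and the catalog.

Three questions remain. The worst error ratio lies between $\Omega(b/\log b)$ and $O(b^2)$, and the worst batch length lies between $2^{\Omega(b)}$ and $2^{O(b\log b)}$. We do not know the true order of either. Finally, our hard prior has many latent factors of very small variance, and we do not know how large the separation can be when the prior covariance is a multiple of the identity.
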